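# The Exchange Rate between Real and Augmented Samples in Mixed Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mixed system, one observed transition of the stochastic state can be replayed at any pseudo-stochastic state to give a virtual sample. This paper determines how far virtual samples can replace real ones when the value functions lie in a Bellman-complete linear class of dimension $d$. Suppose that there are $n$ real samples, the effective horizon is $H$, the numbers of stochastic states and actions are bounded, and the number of virtual samples is polynomial in $d$. If the virtual states are chosen before any virtual sample is seen, as in the method of Wei et al. (2023), the minimax optimality gap is $\Theta(H^2\sqrt{d/n})$. If they are chosen adaptively, it is $\Theta(H^{3/2}/\sqrt n+H^2\sqrt d/n)$. Both rates are capped at $H$. A larger budget of $M\le e^{cd}$ virtual samples only replaces $d$ by $d/\log M$, up to a factor $\log d$. Thus adaptivity lowers the number of real samples from order $d$ to order $\sqrt d$, and no learner with a polynomial budget can go further. The separation persists for large i.i.d. stochastic state spaces.

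## 1 Introduction

In many applications of reinforcement learning (RL), real transitions are scarce but part of the dynamics can be computed. Once the arrivals and services in a time slot have been recorded, for instance, the next queue lengths can be computed from any starting queue lengths. Wei et al. (2023) formalized this structure as a *mixed system*. Their Augmented Sample Generator (ASG) replays each of $n$ real samples at $m$ random pseudo-stochastic states. They proved that Fitted Q Iteration (FQI) on the resulting data has optimality gap $\tilde O(\sqrt{1/n}+\sqrt{1/m})$.

This notation hides the complexity of the function class and a factor that is at least the square root of the number of typical pseudo-stochastic states. For a small stochastic state space, such factors disappear if every real sample is replayed at every state, which is impossible in a large system. We ask what can be achieved when the virtual samples reach only a small part of the state space and a $d$-dimensional linear class extrapolates to the rest.

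The answer comes from two observations:

- Virtual samples made from one real sample share its noise, so this noise does not average out. Extrapolation can magnify it by nearly $\sqrt d$, even when the function class is exactly complete.
- The virtual samples themselves show where the magnification occurs. A learner that inspects them can request a few more and remove the error. The exception is an outcome that is missing from the real data, and such outcomes have probability of order $1/n$.

We turn these observations into matching lower and upper bounds (Table 1). We call a learner *oblivious* if, like ASG, it fixes its virtual states before seeing any virtual sample.

**Table 1.** Minimax rates for bounded numbers of stochastic states and actions. The first two rows use the polynomial budget of Corollary 1. Gaps are capped at $H$, and $\varepsilon\le cH$.

| Augmentation | Optimality gap | Real samples for gap $\varepsilon$ |
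|---|---|---|
| Oblivious (this paper) | $H^2\sqrt{d/n}$ | $dH^4/\varepsilon^2$ |
| Adaptive (this paper) | $H^{3/2}/\sqrt n+H^2\sqrt d/n$ | $H^3/\varepsilon^2+\sqrt d\,H^2/\varepsilon$ |
| Unlimited (known rate) | $H^{3/2}/\sqrt n$ | $H^3/\varepsilon^2$ |

Once $n\ge dH$, an adaptive learner with $O(d^2+\log n)$ virtual samples matches the rate of a learner that knows the deterministic dynamics completely. To reach the same accuracy, an oblivious learner with any polynomial budget needs order $dH$ times as many real samples.

### 1.1 Related Work

**Known deterministic dynamics:** Reusing the same noise across simulations is the basis of PEGASUS (Ng and Jordan, 2000). Wan et al. (2024) and Maran et al. (2026) prove minimax regret bounds for MDPs with exogenous inputs. For i.i.d. inputs and known dynamics, Pla et al. (2026) obtain sample complexity $\tilde\Theta(H^3/\varepsilon^2)$ for $\varepsilon\le1$. These results allow unlimited use of the known dynamics and correspond to the last row of Table 1.

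**Anchor states:** The closest algorithm with linear features is that of Liang et al. (2026). It performs backups at anchor states fixed in advance, and its regret bound contains a factor $\sqrt d$. They suggest adaptive anchor selection as a future direction. In our batch setting, we show that fixed anchors must pay this factor and that adaptive ones move it to a term of order $1/n$.

**Misspecified linear models:** Du et al. (2020) and Lattimore et al. (2020) use nearly orthogonal features to show that approximation error can be magnified by about $\sqrt d$. We borrow this geometry. Our instances have no approximation error, and the magnified quantity is sampling noise. Unlike worst-case misspecification, most of this noise can be removed by adaptivity.

**Adaptivity in batch RL:** Zanette (2021) separates oblivious from adaptive queries under realizability alone. Our separation holds under completeness, and both kinds of learner receive the same passive real data.

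To our knowledge, no earlier work gives minimax rates for mixed systems with separate budgets for real and virtual samples.

## 2 Mixed Systems and Augmentation Models

A mixed system has finite sets $\mathcal S$ of stochastic states, $\mathcal X$ of pseudo-stochastic states and $\mathcal A$ of actions. Action $a$ in state $(s,x)$ costs $R(s,x,a)\in[0,1]$, and the next state is
$$s'\sim P(\cdot\mid s,a),\qquad x'=g(s,x,a,s').$$
The discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. Write $V^\pi,Q^\pi$ for the discounted costs of a policy and $V^*,Q^*$ for their minima. Define
$$(Pv)(s,x,a)=\sum_{s'}P(s'\mid s,a)\,v\big(s',g(s,x,a,s')\big),\qquad V_f=\min_a f(\cdot,\cdot,a),\qquad \mathcal Tf=R+\gamma PV_f.$$

**Assumption 1 (Completeness).** $\mathcal F$ is a linear space of functions on $\mathcal S\times\mathcal X\times\mathcal A$, of dimension at most $d$, and $\mathcal T\mathcal F\subseteq\mathcal F$.

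It follows that $R=\mathcal T0$ and $Q^*=\lim_t\mathcal T^t0$ belong to $\mathcal F$.

**Assumption 2 (Coverage).** The real data are $n$ i.i.d. transitions with $(s,x,a)\sim\mu$. The marginal of $\mu$ satisfies $\mu(s,a)\ge1/C$ for all $(s,a)$.

These are the completeness and coverage conditions of Wei et al., with a linear class in place of a finite one and with coverage required from every initial state.

The learner knows $\mathcal S,\mathcal X,\mathcal A,\gamma,C$ and $\mathcal F$. It accesses $R$ and $g$ only through samples. To request a **virtual sample**, it names a triple $(s,a,s')$ from the real data and any $x\in\mathcal X$, and receives $R(s,x,a)$ and $g(s,x,a,s')$. It may make $M$ requests in total.

An **oblivious** learner chooses all its requests from the real data and its own randomness. An **adaptive** learner may also use earlier answers. FQI with ASG, run for $K$ iterations, is oblivious with $M=nmK$. This includes the version that fits its sampling distributions to the real data.

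The learner returns a policy $\hat\pi$, possibly randomized or nonstationary. Its loss is $\mathrm{Gap}=\|V^{\hat\pi}-V^*\|_\infty\le H$.

### 2.1 Example: One Coin Shared by Many States

A *code* of length $k$ and *ratio* $B=k/\ell\ge4$ is a set $\mathcal Y\subseteq\{\pm1\}^k$ such that $|\langle y,y'\rangle|\le\ell$ for distinct $y,y'\in\mathcal Y$. Here $\ell$ is a positive integer.

Fix a hidden $y^*\in\mathcal Y$ and a coin $\xi=\pm1$ with mean $\theta$, where $|\theta|\le1/B$. Each state $y\ne y^*$ pays $\xi\langle y,y^*\rangle/\ell$, and state $y^*$ pays $B\theta$ with certainty. All payments lie in $[-1,1]$, and their mean is the linear function $\theta\langle y,y^*\rangle/\ell$.

Virtual samples away from $y^*$ say nothing about $\theta$ beyond the $n$ real tosses. A learner that never samples $y^*$ therefore misjudges its payment by about $\min\{1,B/\sqrt n\}$. The same samples can reveal which state is $y^*$, however, and one further request then removes the error.

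Let $B_-(d,M)$ be the largest ratio of a code with $16M$ words and length at most $(d-2)/2$. Lemma A.1 gives absolute constants $c_0,c>0$ such that
$$B_-\ge c\sqrt{\frac d{\log(16M)}}\quad\text{if }\log(16M)\le c_0d,\qquad\qquad B_-\ge\frac{c\sqrt d}{\kappa}\quad\text{if }M\le d^\kappa.\tag{1}$$
In the second bound, $\kappa$ is a positive integer and $d$ is sufficiently large in terms of $\kappa$.

## 3 Lower Bounds for Sample Augmentation

In this section $\log(16M)\le c_0d$, and $c$ denotes a positive absolute constant. All instances satisfy Assumptions 1 and 2 and have $|\mathcal X|$ polynomial in $n,M,d,H$.

**Theorem 1 (Oblivious learners).** For every oblivious learner, there is an instance with $|\mathcal S|=8$, $|\mathcal A|=2$ and $C=16$ on which, with probability at least $1/4$,
$$\mathrm{Gap}\ge c\min\Big\{H,\ \frac{H^2B_-(d,M)}{\sqrt n}\Big\}.$$
This loss occurs at an initial state known to the learner.

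**Theorem 2 (All learners).** For every adaptive learner, there is an instance with $|\mathcal S|=3$, $|\mathcal A|=2$ and $C=6$ on which, with probability at least $1/4$,
$$\mathrm{Gap}\ge c\min\Big\{H,\ \frac{H^{3/2}}{\sqrt n}+\frac{H^2B_-(d,M)}{n}\Big\}.$$

Theorem 1 applies to every choice of sampling distributions in ASG and to every way of processing its output. It does not contradict the guarantee of Wei et al. It shows that the hidden factor in such a guarantee cannot be reduced below order $H^2\sqrt{d/\log(nmK)}$. Theorem 2 gives the limit for any redesign of the generator.

**Proof Outline:**

1. For Theorem 1, we place the example of Section 2.1 in a feedback loop. A register determines the cost. At most states the coin moves the register by a constant fraction of its range, which hides a small drift.
2. At a few hidden states, the register has the drift required by linearity but ignores the coin. The system enters these states and stays there, so the magnified drift accumulates for about $H$ steps.
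3. For Theorem 2, we replace the coin by an outcome of probability about $1/n$. If the real data miss this outcome, the virtual samples give no indication of where the hidden state is.

## 4 Matching Algorithms for Mixed Systems

Fix an integer $r\ge1$ and $\delta\in(0,1)$, and set
$$B_r=\sqrt{e(1+d/r)},\qquad \alpha=\frac{2C|\mathcal S|}{n}\log\frac{4|\mathcal S|^2|\mathcal A|}{\delta}.$$
Let $\hat P$ be the empirical stochastic kernel and $O_{sa}$ the support of $\hat P(\cdot\mid s,a)$. If $\alpha>1/4$ or some pair $(s,a)$ is absent from the data, both algorithms return an arbitrary policy.

### 4.1 Batch FQI on Anchor States

For each $(s,a)$, Lemma B.1 provides a set $J_{sa}\subseteq\mathcal X$ of at most $d^{2r}$ *anchors* and weights $w(x)\in\mathbb R^{J_{sa}}$ such that
$$f(s,x,a)=\sum_{j\in J_{sa}}w_j(x)f(s,j,a)\quad\text{for all }f\in\mathcal F,\qquad\|w(x)\|_1\le B_r.\tag{2}$$
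We suppress the dependence of $w$ on $(s,a)$.

The oblivious algorithm replays each distinct real triple $(s,a,s')$ at every anchor in $J_{sa}$. Starting from $f_0=0$, it performs $K=\lceil H\log(2n)\rceil$ iterations. At iteration $t$ it computes the Bellman backup of $f_{t-1}$ at the anchors, using $\hat P$. It then chooses $f_t\in\mathcal F$ to minimize the largest deviation from these targets. The output policy acts greedily for $f_K,f_{K-1},\dots,f_1$ in turn, and arbitrarily afterwards.

### 4.2 Adaptive Sample Generator

The adaptive algorithm constructs a surrogate $\tilde g$ for $g$. The surrogate may be wrong at almost every state. It only has to reproduce the expected values of certain test functions.

Call $f\in\mathcal F$ *generic* if it ties two actions at a state only when every function in $\mathcal F$ ties them there. Let $\Pi$ be the set of deterministic stationary policies that are greedy for some generic $f$. Let $\mathcal G$ consist of the functions $v(s,x)=f(s,x,\pi(s,x))$ with $f\in\mathcal F$, $\pi\in\Pi$ and $\|v\|_\infty\le1$. Both sets depend only on $\mathcal F$.

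Fix $(s,a)$. For a state $x$, a guess $\psi:O_{sa}\to\mathcal X$ of its successors, and $v\in\mathcal G$, define a residual vector by
$$\rho(x,\psi,v)_{s'}=v(s',\psi(s'))-\sum_{j\in J_{sa}}w_j(x)\,v\big(s',g(s,j,a,s')\big),\qquad s'\in O_{sa}.\tag{3}$$
This vector is computable from the anchor samples. Given an invertible matrix $U$, call $\psi$ *acceptable for $x$* if $\|U^{-1}\rho(x,\psi,v)\|_\infty\le2$ for all $v\in\mathcal G$.

> **Algorithm 1: Adaptive augmentation**
>
> 1. Request the anchor samples of Section 4.1, and recover $R$ from (2).
> 2. For each $(s,a)$, initialize $U=2B_r\alpha I$, of size $|O_{sa}|$. While some $x$ has no acceptable guess:
>    - Request its true successors $\psi(s')=g(s,x,a,s')$ for $s'\in O_{sa}$.
>    - Choose $v\in\mathcal G$ and $i$ with $|(U^{-1}\rho(x,\psi,v))_i|>2$.
>    - Replace column $i$ of $U$ by $\rho(x,\psi,v)$.
> 3. For each $(s,x,a)$, let $\tilde g(s,x,a,\cdot)$ be a guess that is acceptable under the final matrix for $(s,a)$. Extend it arbitrarily outside $O_{sa}$.
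> 4. Compute the value $\hat V^\pi$ of each $\pi\in\Pi$ in the system $(\hat P,\tilde g,R)$. Let $\underline V$ be their pointwise minimum. Return a $\pi\in\Pi$ minimizing $\|\hat V^\pi-\underline V\|_\infty$.

The column exchange is the barycentric spanner step of Awerbuch and Kleinberg (2008). Here it is applied to residuals, whose dimension is at most $|\mathcal S|$.

### 4.3 Guarantee and Analysis

**Theorem 3.** Under Assumptions 1 and 2, the following hold with probability at least $1-\delta$.

(a) The oblivious algorithm uses at most $|\mathcal S|^2|\mathcal A|d^{2r}$ virtual samples, and
$$\mathrm{Gap}\le17H^2B_r\sqrt\alpha.$$

(b) Algorithm 1 uses at most $|\mathcal S|^3|\mathcal A|\log_2n$ additional virtual samples, and
$$\mathrm{Gap}\le4H^{3/2}\sqrt\alpha+24|\mathcal S|H^2B_r\alpha.$$

**Corollary 1.** Fix upper bounds on $|\mathcal S|,|\mathcal A|,C$ that are at least $8,2,16$, and fix an integer $\kappa\ge3$. Let $d$ be sufficiently large and $c_1(d^2+\log n)\le M\le d^\kappa$, for a suitable constant $c_1$. The smallest gap that can be guaranteed with probability $4/5$ is
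$$\Theta\Big(\min\Big\{H,\ H^2\sqrt{\frac dn}\Big\}\Big)\qquad\text{and}\qquad\Theta\Big(\min\Big\{H,\ \frac{H^{3/2}}{\sqrt n}+\frac{H^2\sqrt d}{n}\Big\}\Big)$$
for oblivious and adaptive learners, respectively. For larger $M$ with $\log(16M)\le c_0d$, the same formulas hold with $d/\log M$ in place of $d$, up to a factor $O(\sqrt{\log d})$.

**Proof Outline:**

1. By completeness, the residual of a state's true successors is almost orthogonal to $P(\cdot\mid s,a)$. The error comes only from unseen outcomes and is $O(B_r\alpha)$.
2. Each exchange doubles $|\det U|$, so few exchanges occur. At termination, every surrogate residual is a bounded combination of vectors that are almost orthogonal to $P(\cdot\mid s,a)$.
3. The surrogate is itself a mixed system. We can therefore compare $P$ with $\hat P$ on whole trajectories, where no extrapolation factor appears.

### 4.4 Extension to the case when $|\mathcal S|$ is large

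A network with many queues has many stochastic states. These are often i.i.d., so that any observed $s'$ can be attached to any $(s,x,a)$. In this setting we allow the learner to evaluate $R$ and $g$ at arbitrary arguments, including outcomes it has never observed. Each evaluation counts as a virtual sample.

**Theorem 4.** Consider this model with $P(\cdot\mid s,a)$ independent of $(s,a)$, under Assumption 1 alone.

(a) An adaptive learner with $O(d\log(2d))$ virtual samples per real sample achieves, with probability at least $1-\delta$,
$$\mathrm{Gap}=\tilde O\Big(\frac{H^{5/2}}{\sqrt n}+\frac{H^3\sqrt d}{n}\Big).$$
Here $\tilde O$ hides only constants and powers of $\log(ndH|\mathcal S||\mathcal X||\mathcal A|/\delta)$.

(b) The lower bounds of Theorems 1 and 2 both hold with a known initial state, on instances with $|\mathcal S||\mathcal X||\mathcal A|$ polynomial in $n,M,d,H$.

At a fixed horizon and a small fixed accuracy, adaptive augmentation with a polynomial budget thus needs $\tilde\Theta(\sqrt d)$ real samples. Oblivious augmentation needs $\tilde\Omega(d)$.

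## 5 Conclusions

For linear Bellman-complete mixed systems, the choice of virtual states matters far more than their number. Adaptive choice reduces the real sample requirement from $d$ to $\sqrt d$. Increasing a polynomial budget to $M$ gains at most a factor of order $\log M$.

The results have several limits. The hard instances are not queueing networks. Algorithm 1 relies on exact completeness and is not computationally efficient. We have not determined the optimal dependence on $|\mathcal S|$ in Theorem 3 or on $H$ in Theorem 4, and a factor $\sqrt{\log d}$ remains for superpolynomial budgets.

## References

- Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74.
- Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.
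- Barvinok, A. (2014). Thrifty approximations of convex bodies by polytopes. *Int. Math. Res. Not.*
- Breiman, L. (1999). Prediction games and arcing algorithms. *Neural Computation* 11.
- Du, S. S., Kakade, S. M., Wang, R., and Yang, L. F. (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
- Golowich, N. and Moitra, A. (2024). Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. arXiv:2406.11640.
- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Lattimore, T., Szepesvári, C., and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Liang, H., Cheng, J., Sinclair, S. R., and Du, Y. (2026). Is pure exploitation sufficient in exogenous MDPs with linear function approximation? arXiv:2601.20694.
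- Lidl, R. and Niederreiter, H. (1997). *Finite Fields*. Cambridge University Press.
- Maran, D., Salaorni, D., and Restelli, M. (2026). Learning in Markov decision processes with exogenous dynamics. arXiv:2603.02862.
- Ng, A. Y. and Jordan, M. (2000). PEGASUS: A policy search method for large MDPs and POMDPs. *UAI*.
- Pla, C., Richard, H., Abeille, M., and Perchet, V. (2026). Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170.
- Schapire, R. E., Freund, Y., Bartlett, P., and Lee, W. S. (1998). Boosting the margin. *Ann. Statist.* 26.
- Scherrer, B. and Lesner, B. (2012). On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *NeurIPS*.
- Wan, J., Sinclair, S. R., Shah, D., and Wainwright, M. J. (2024). Exploiting exogenous structure for sample-efficient reinforcement learning. arXiv:2409.14557.
- Wei, H., Liu, X., Wang, W., and Ying, L. (2023). Sample efficient reinforcement learning in mixed systems through augmented samples and its applications to queueing networks. *NeurIPS*. arXiv:2305.16483.
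- Zanette, A. (2021). Exponential lower bounds for batch reinforcement learning: Batch RL can be exponentially harder than online RL. *ICML*.

# Supplementary Material

## A Proofs of Theorems 1 and 2

**Notations:** Fix a code $\mathcal Y$ with $W=16M$ words, length $k\le(d-2)/2$ and ratio $B=k/\ell=B_-(d,M)$. Instances are indexed by $y^*\in\mathcal Y$ and $\sigma\in\{\pm1\}$. We draw these independently and uniformly, and bound the average failure probability from below. The state spaces and $\mathcal F$ do not depend on $(y^*,\sigma)$. The actions are $a=\pm1$, and the pair $(s,a)$ is uniform in the real data.

### Auxiliary Lemmas

**Lemma A.1.** The bounds (1) hold.

*Proof.* For the first bound, take $k=\lfloor(d-2)/2\rfloor$ and $\ell=\lceil2\sqrt{k\log W}\rceil$. If $c_0$ is small enough, then $\ell\le k/4$. Draw $W$ independent uniform sign vectors. By Hoeffding's inequality, a given pair has $|\langle y,y'\rangle|>\ell$ with probability at most $2/W^2$. There are fewer than $W^2/2$ pairs, so the required code exists.

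For the second, let $k$ be the largest power of two not exceeding $(d-2)/2$. Let $\chi:\mathbb F_k\to\{\pm1\}$ be a nontrivial additive character. Weil's bound states that $|\sum_t\chi(p(t))|\le(\deg p-1)\sqrt k$ for every polynomial $p$ over $\mathbb F_k$ of odd degree (Lidl and Niederreiter, 1997, Theorem 5.38).

Consider the vectors $(\chi(p(t)))_{t\in\mathbb F_k}$, where $p$ ranges over the span of $t,t^3,\dots,t^{2\kappa+1}$. Differences of distinct such polynomials have odd degree, so we may take $\ell=\lceil2\kappa\sqrt k\rceil$. For large $d$, we have $\ell\le k/4$ and there are $k^{\kappa+1}\ge16d^\kappa$ words. ∎

**Lemma A.2.** Suppose that each of $n$ i.i.d. observations is, with probability $q$, a sign of mean $\sigma\theta$, and is otherwise blank. If $0<\theta\le1/2$ and $nq\theta^2\le1/25$, then every randomized test for $\sigma$ errs with probability at least $3/8$.

*Proof.* The KL divergence between the two laws is $nq\theta\log\frac{1+\theta}{1-\theta}\le3nq\theta^2$. By Pinsker's inequality, their total variation distance is at most $\sqrt{3/50}<1/4$. ∎

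### A.1 Proof of Theorem 1

**Construction.** Let
$$h=\lceil H\rceil,\qquad L=\big\lceil\max\{5\sqrt n,\ hB\}\big\rceil,\qquad Z=2Lk\ell.$$
The next stochastic state is $(\xi,\zeta,b)\in\{\pm1\}\times\{0,1\}^2$. Its coordinates are independent of each other and of $(s,a)$, with
$$\mathbb E\xi=\sigma/L,\qquad\mathbb E\zeta=1/h,\qquad\mathbb Eb=1/k.$$
The last coordinate is used for unbiased rounding. For an integer $j$, define $[j]_b=\lfloor j/k\rfloor+b\,(j\bmod k)$. Then $\mathbb E[j]_b=j/k$, $|[j]_b-j/k|\le k$, and $[jk]_b=j$.

The set $\mathcal X$ consists of two states $x_{\rm in},x_{\rm out}$ and all triples $(y,u,z)$ with $y\in\pm\mathcal Y$, $u\in\mathcal Y$ and integer $|z|\le Z$. The cost is $1/2$ at $x_{\rm in}$ and $x_{\rm out}$. At a triple it is
$$\frac12+\frac{\langle zu,y^*\rangle}{2kZ}\in[0,1].$$
The state $x_{\rm out}$ is absorbing, and all real samples have $x=x_{\rm out}$. The system starts at $x_{\rm in}$ with a fixed stochastic state, and action $a$ moves it to $(ay^*,y^*,0)$.

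Call a triple *special* if $y=\pm y^*$ or $u=y^*$, and *ordinary* otherwise. Under either action, $(y,u,z)$ moves to $(y,y^*,z')$, where
$$z'=(1-\zeta)\,[\langle zu,y^*\rangle]_b+\begin{cases}(1-\zeta)\,\xi Lk\,\langle y,y^*\rangle&\text{if ordinary},\\ \zeta\,(h-1)\,\sigma k\,\langle y,y^*\rangle&\text{if special}.\end{cases}$$

We check that $|z'|\le Z$. If $u\ne y^*$, the rounded term has magnitude at most $Z\ell/k+k\le Z/2$. If $u=y^*$, it equals $z$. At an ordinary triple, the second term has magnitude at most $Lk\ell=Z/2$. At a special triple, at most one of the two terms is nonzero, and the second has magnitude at most $hk^2\le Z$ because $L\ge hB$.

**Completeness.** Let $\mathcal F$ be spanned by $1$, by $a\mathbf 1\{x=x_{\rm in}\}$, and by the coordinates of $y$ and of $zu$. The last $2k$ functions are zero at $x_{\rm in}$ and $x_{\rm out}$. Thus $\dim\mathcal F\le2k+2\le d$ and $R\in\mathcal F$.

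The state $x_{\rm in}$ is never a successor, so at every successor $V_f$ is an affine function of $(y,zu)$. At both ordinary and special triples,
$$\mathbb Ez'=\Big(1-\frac1h\Big)\Big(\frac{\langle zu,y^*\rangle}{k}+\sigma k\langle y,y^*\rangle\Big).$$
Hence the expected next value of $(y,zu)$ is one fixed linear function of $(y,zu)$. It is $(ay^*,0)$ from $x_{\rm in}$ and zero from $x_{\rm out}$. Therefore $PV_f\in\mathcal F$ for all $f\in\mathcal F$.

**Cost of the wrong action.** After action $a$ at $x_{\rm in}$, every state is special. The register $z$ stays at zero until the next transition with $\zeta=1$. It then takes the value $a\sigma(h-1)k^2$ and keeps it forever. From then on, the cost per step is $1/2+a\sigma(h-1)B/(4L)$.

This change occurs at time $1+\tau$, where $\tau$ is geometric with mean $h$. Since $h\le3H/2$ and $\gamma\ge1/2$,
$$\mathbb E\gamma^\tau=\frac{\gamma}{h/H+\gamma}\ge\frac14.$$
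Action $a$ therefore has total cost $H/2+a\sigma G$, where
$$G\ge\frac H8\cdot\frac{(h-1)B}{4L}\ge\frac{H^2B}{64L}\ge\frac1{384}\min\Big\{H,\frac{H^2B}{\sqrt n}\Big\}.$$
The last step uses $L\le6\max\{\sqrt n,HB\}$. A policy that starts with $a=\sigma$ with probability at least $1/2$ loses at least $G$.

**Indistinguishability.** The real data and the oblivious requests are independent of $y^*$. Some request is special with probability at most $2M/W=1/8$. Given $y^*$, all other answers can be computed without knowing $\sigma$.

Consider a test that is given $y^*$ and the real data. It simulates the learner, answers special requests arbitrarily, and guesses that $-\sigma$ is the more likely initial action. Only the $n$ values of $\xi$ carry information about $\sigma$. By Lemma A.2 with $q=1$ and $\theta=1/L$, the test errs with probability at least $3/8$. The simulation agrees with the actual run unless a request is special. The learner therefore loses at least $G$ with probability at least $3/8-1/8=1/4$. ∎

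### A.2 Proof of Theorem 2

**Construction.** The next stochastic state is $0$, $1$ or $2$, with probabilities $p_0,p_1,p_2$ satisfying $p_1+p_2\le1/H$. There are three kinds of pseudo-stochastic state.

- The state $\mathrm{stop}(z)$ is absorbing and costs $(1+z)/2$. Here $z$ ranges over the finitely many values in $[-1,1]$ used below by any instance of the family, together with $0$.
- For $y\in\pm\mathcal Y$, the state $\mathrm{run}(y)$ costs $1/2$. It stays in place on outcome $0$ and moves to $\mathrm{stop}(z_i(y))$ on outcome $i\in\{1,2\}$.
- For $y\in\mathcal Y$, the state $\mathrm{start}(y)$ under action $a$ has the cost and successors of $\mathrm{run}(ay)$.

All real samples have $x=\mathrm{stop}(0)$. The features are $(1,0,z)$ at $\mathrm{stop}(z)$, $(1,y,0)$ at $\mathrm{run}(y)$, and $(1,ay,0)$ at $\mathrm{start}(y)$ under action $a$.

We will choose the payoffs so that, for some vector $\vartheta$,
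$$p_1z_1(y)+p_2z_2(y)=\langle\vartheta,y\rangle\quad\text{for all }y\in\pm\mathcal Y.\tag{4}$$
Features $(1,y,z)$ then have expected successor $(1,p_0y,z+\langle\vartheta,y\rangle)$. The cost is linear in the features, and start states are never successors, so Assumption 1 holds. Solving the Bellman equation shows that action $a$ at $\mathrm{start}(y)$ costs
$$\frac H2+a\langle\vartheta,y\rangle\Gamma,\qquad\Gamma=\frac{\gamma H}{2(1-\gamma p_0)}\ge\frac{H^2}8.\tag{5}$$

**The term $H^2B/n$.** Take $p_1=1/(2H)$ and $p_2=\min\{p_1/B,\ 1/(8n)\}$. Define
$$(z_1(y),z_2(y))=\begin{cases}\big(0,\ \sigma\langle y,y^*\rangle/\ell\big)&y\ne\pm y^*,\\ \big(\pm\sigma Bp_2/p_1,\ 0\big)&y=\pm y^*.\end{cases}$$
These values lie in $[-1,1]$, and (4) holds with $\vartheta=\sigma p_2y^*/\ell$. By (5), choosing $a=\sigma$ at $\mathrm{start}(y^*)$ with probability at least $1/2$ loses at least
$$G=\Gamma Bp_2\ge\min\Big\{\frac H{16},\frac{H^2B}{64n}\Big\}.$$

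Define a *null run* of the learner with the same real data and randomness, in which requests are answered as if $z_1=z_2=0$. This run is independent of $(y^*,\sigma)$. Its policy therefore gives probability at least $1/2$ to $a=\sigma$ at $(0,\mathrm{start}(y^*))$ with probability at least $1/2$.

By induction on the requests, the actual and null runs agree unless one of two events occurs. The first is that a real sample has $s'=2$, which has probability at most $1/8$. The second is that the null run requests a state labelled $\pm y^*$, which has probability at most $M/W=1/16$. Hence $\mathrm{Gap}\ge G$ with probability at least $5/16$.

**The term $H^{3/2}/\sqrt n$.** This part is the standard two-point argument (Azar et al., 2013). Use the construction with $k=1$, $\mathcal Y=\{1\}$, $z_1(y)=y$ and $z_2(y)=-y$. Set
$$p_1=\frac{1+\sigma\theta}{2H},\qquad p_2=\frac{1-\sigma\theta}{2H},\qquad\theta=\min\Big\{\frac12,\frac15\sqrt{\frac Hn}\Big\}.$$
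Then $\vartheta=\sigma\theta/H$, and neither $g$ nor $R$ depends on $\sigma$. Lemma A.2 with $q=1/H$ and (5) give $\mathrm{Gap}\ge H\theta/8$ with probability at least $3/8$.

Choosing whichever family gives the larger bound proves the theorem. ∎

## B Proof of Theorem 3

### Auxiliary Lemmas

The first lemma uses the tensor power idea of Barvinok (2014).

**Lemma B.1.** Anchors and weights satisfying (2) exist, with $|J_{sa}|\le d^{2r}$.

*Proof.* We use the Kiefer–Wolfowitz theorem (Lattimore and Szepesvári, 2020, Theorem 21.1). For a $D$-dimensional space of functions on a finite set, it gives a probability measure $\nu$ on at most $D(D+1)/2\le D^2$ points such that $\|u\|_\infty^2\le D\,\mathbb E_\nu u^2$ for every $u$ in the space.

Apply it to the span of the functions $f(s,\cdot,a)^r$ with $f\in\mathcal F$. Its dimension satisfies
$$D\le\binom{d+r-1}{r}\le\min\{d^r,B_r^{2r}\}.$$
With $J_{sa}$ the support of $\nu$, we obtain $|f(s,x,a)|\le B_r\max_{j\in J_{sa}}|f(s,j,a)|$. Thus evaluation at $x$ is a linear functional of the anchor values with norm at most $B_r$. Its Hahn–Banach extension to $(\mathbb R^{J_{sa}},\|\cdot\|_\infty)$ is $w(x)$. ∎

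**Lemma B.2.** Suppose $\alpha\le1/4$. With probability at least $1-\delta$, every pair $(s,a)$ is observed and
$$\sum_{s'}\Big(\sqrt{\hat P(s'\mid s,a)}-\sqrt{P(s'\mid s,a)}\Big)^2\le\alpha.\tag{6}$$
On this event, $\|\hat P(\cdot\mid s,a)-P(\cdot\mid s,a)\|_1\le2\sqrt\alpha$ and $P(\mathcal S\setminus O_{sa}\mid s,a)\le\alpha$.

*Proof.* Put $\iota=\log(4|\mathcal S|^2|\mathcal A|/\delta)$, so that $n\ge8C\iota$. By the Chernoff bound, a given pair has fewer than $n/(2C)$ samples with probability at most $e^{-\iota}$.

Condition on the counts. Binary relative entropy satisfies $\mathrm{kl}(\hat p\|p)\ge(\sqrt{\hat p}-\sqrt p)^2$. For a pair with $N$ samples, each summand in (6) therefore exceeds $\iota/N$ with probability at most $2e^{-\iota}$. A union bound proves (6). The two consequences follow from Cauchy–Schwarz and from restricting the sum to $s'\notin O_{sa}$. ∎

The next lemma is the nonstationary policy bound of Scherrer and Lesner (2012), in the form we need.

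**Lemma B.3.** Let $f_0=0$ and $K=\lceil H\log(2n)\rceil$. Suppose that, for $t\le K$, $\|f_t-\mathcal Tf_{t-1}\|_\infty\le\eta$ whenever $\|f_{t-1}\|_\infty\le2H$. Then acting greedily for $f_K,\dots,f_1$ in turn gives $\mathrm{Gap}\le2H\eta+H/n$.

*Proof.* We may assume $\eta\le1$. By induction, $\|f_t\|_\infty\le2+2\gamma H=2H$ for all $t$. Let $\pi_t$ be the greedy policy for $f_t$. Define $q_0=0$ and $q_t=R+\gamma P[q_{t-1}(\cdot,\pi_{t-1})]$. Contraction gives both $\|f_t-q_t\|_\infty\le H\eta$ and $\|f_t-\mathcal T^t0\|_\infty\le H\eta$.

The cost of the first $K$ steps is therefore
$$q_K(\cdot,\pi_K)\le V_{f_K}+H\eta\le V_{\mathcal T^K0}+2H\eta\le V^*+2H\eta.$$
The remaining steps cost at most $\gamma^KH\le H/n$. ∎

Closure under linear greedy policies was observed by Golowich and Moitra (2024). We include a proof for our setting.

**Lemma B.4.** For all $v\in\mathcal G$, $Pv\in\mathcal F$. For all $\pi\in\Pi$, $V^\pi/H\in\mathcal G$. Moreover, $\Pi$ contains an optimal policy.

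*Proof.* Let $\pi$ be greedy for a generic $f$, and let $f'\in\mathcal F$. For small $t>0$, passing from $f$ to $f+tf'$ preserves all ties and all strict inequalities between actions. Hence
$$t\gamma P[f'(\cdot,\pi)]=\mathcal T(f+tf')-\mathcal Tf\in\mathcal F.$$
This proves the first claim. It also shows that the evaluation operator of $\pi$ preserves $\mathcal F$, so $Q^\pi\in\mathcal F$, which proves the second.

The generic functions form the complement of finitely many hyperplanes in $\mathcal F$, so they are dense. Since the system is finite, a greedy policy for a generic function sufficiently close to $Q^*$ is optimal. ∎

### B.1 Proof of Theorem 3

Write $B=B_r\ge1$. Both bounds exceed $H$ when $\alpha>1/4$. We therefore assume $\alpha\le1/4$ and work on the event of Lemma B.2.

**Part (a).** There are at most $|\mathcal S|^2|\mathcal A|$ distinct real triples, which gives the sample count. Suppose $\|f_{t-1}\|_\infty\le2H$. The targets are then within $4H\sqrt\alpha$ of $\mathcal Tf_{t-1}\in\mathcal F$. By the choice of $f_t$, we have $|f_t-\mathcal Tf_{t-1}|\le8H\sqrt\alpha$ at the anchors. By (2), this difference is at most $8BH\sqrt\alpha$ everywhere. Lemma B.3 gives
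$$\mathrm{Gap}\le16BH^2\sqrt\alpha+H/n\le17BH^2\sqrt\alpha.$$

**Part (b), number of requests.** Fix $(s,a)$, and write $O=O_{sa}$ and $p=P(\cdot\mid s,a)$. If $x$ has no acceptable guess, then its true successors are not acceptable. So the required $v$ and $i$ exist, and by Cramer's rule the exchange more than doubles $|\det U|$.

Initially $|\det U|=(2B\alpha)^{|O|}$. Every entry of $U$ has magnitude at most $2B$, so Hadamard's inequality gives $|\det U|\le(2B\sqrt{|O|})^{|O|}$. Since $\alpha\ge|\mathcal S|/n$, the number of exchanges is at most
$$|O|\log_2\big(\sqrt{|O|}/\alpha\big)\le|\mathcal S|\log_2n.$$
Each uses at most $|\mathcal S|$ requests. Summing over $(s,a)$ gives the stated count.

**Accuracy of the surrogate.** Let $v\in\mathcal G$. By Lemma B.4 and (2), $Pv(s,x,a)=\sum_jw_j(x)Pv(s,j,a)$. The expression in (3) has magnitude at most $2B$ for every $s'\in\mathcal S$, and the outcomes outside $O$ have total probability at most $\alpha$. Consequently, for any $\psi:\mathcal S\to\mathcal X$,
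$$\Big|\sum_{s'\in\mathcal S}p_{s'}v(s',\psi(s'))-Pv(s,x,a)-\big\langle p|_O,\ \rho(x,\psi|_O,v)\big\rangle\Big|\le2B\alpha.\tag{7}$$

For the true successors, the first two terms cancel. Every column $u$ inserted into $U$ therefore satisfies $|\langle p|_O,u\rangle|\le2B\alpha$. The initial columns satisfy the same bound.

The residual of an acceptable guess is a combination of the columns of $U$ with coefficients in $[-2,2]$. Its inner product with $p|_O$ thus has magnitude at most $4|\mathcal S|B\alpha$. Let $\tilde P$ be the transition operator formed from the true stochastic kernel and $\tilde g$. Applying (7) to $\psi=\tilde g(s,x,a,\cdot)$ gives
$$\|\tilde Pv-Pv\|_\infty\le6|\mathcal S|B\alpha\qquad\text{for all }v\in\mathcal G.$$

Let $\tilde V^\pi$ be the value of $\pi\in\Pi$ under $\tilde P$. Subtracting the two evaluation equations and using $V^\pi/H\in\mathcal G$, we obtain
$$\|\tilde V^\pi-V^\pi\|_\infty\le H\|(\tilde P-P)V^\pi\|_\infty\le6|\mathcal S|BH^2\alpha.\tag{8}$$

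**Replacing the stochastic kernel.** The systems defining $\tilde V^\pi$ and $\hat V^\pi$ share $\tilde g$ and $R$. By (6), their next-step distributions have Hellinger affinity at least $1-\alpha/2$ after any common history. Summing out one step at a time shows that their $t$-step trajectory laws have affinity at least $(1-\alpha/2)^t$. The total variation distance between these laws is thus at most
$$\sqrt{1-(1-\alpha/2)^{2t}}\le\sqrt{t\alpha}.$$
Costs lie in $[0,1]$, so Jensen's inequality gives
$$\|\hat V^\pi-\tilde V^\pi\|_\infty\le\sum_{t\ge0}\gamma^t\sqrt{t\alpha}\le H^{3/2}\sqrt\alpha.\tag{9}$$

**Policy selection.** Let $\epsilon$ be the sum of the bounds in (8) and (9). Then $\|\hat V^\pi-V^\pi\|_\infty\le\epsilon$ for all $\pi\in\Pi$. Since $\Pi$ contains an optimal policy, $\|\underline V-V^*\|_\infty\le\epsilon$, and the minimum in Step 4 is at most $2\epsilon$. The triangle inequality gives $\mathrm{Gap}\le4\epsilon$. ∎

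### B.2 Proof of Corollary 1

The lower bounds follow from Theorems 1 and 2 and (1). For $M\le d^\kappa$, apply Theorem 3 with $r=1$ and $\delta=1/5$. For larger $M$, take the largest $r$ with $2|\mathcal S|^2|\mathcal A|d^{2r}\le M$. Then $r=O(d)$ and $\log M=O(r\log d)$, so $B_r=O(\sqrt{d\log d/\log M})$. ∎

## C Proof of Theorem 4

**Notations:** Let $\Omega$ be a finite set and $Y$ a random vector in $[-1,1]^\Omega$. Write $\hat{\mathbb E}$ and $\hat{\mathbb P}$ for empirical averages over $N$ independent copies. In the two lemmas, $\tilde O$ hides powers of logarithms of $N$, $|\Omega|$, $1/\delta$, $\Lambda$ and $d$.

### Auxiliary Lemmas

The first lemma uses the sampling argument behind the margin bounds of Schapire et al. (1998) and Breiman (1999).

**Lemma C.1.** Fix $\Lambda\ge2$. With probability at least $1-\delta$, every $w\in\mathbb R^\Omega$ with $\|w\|_1\le\Lambda$ and $\hat{\mathbb E}\langle w,Y\rangle^2\le4$ satisfies $\mathbb E\langle w,Y\rangle^2=\tilde O(1+\Lambda^2/N)$.

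*Proof.* Let $t\in[1,\Lambda]$ be a power of two. Write $w$ as a convex combination of the vectors $\pm\Lambda e_\omega$. Let $\bar w$ be the average of $q=\lceil2\Lambda^2t^{-2}\log(2N)\rceil$ independent draws from this combination. For each fixed $Y$, Hoeffding's inequality shows that $|\langle\bar w-w,Y\rangle|>t$ with probability at most $1/N$.

There are at most $(2|\Omega|)^q$ possible vectors $\bar w$. Put $u=q\log(2|\Omega|)+\log(\Lambda/\delta)$. By the multiplicative Chernoff bound and a union bound, with probability at least $1-\delta$, all $t$ and $\bar w$ satisfy
$$\mathbb P(|\langle\bar w,Y\rangle|>2t)\le2\hat{\mathbb P}(|\langle\bar w,Y\rangle|>2t)+8u/N.$$
Averaging over $\bar w$ and applying Markov's inequality to the empirical law gives
$$\mathbb P(|\langle w,Y\rangle|>3t)\le2\hat{\mathbb P}(|\langle w,Y\rangle|>t)+\frac{8u+3}{N}=\frac{\tilde O(1+\Lambda^2/N)}{t^2}.$$
Finally, $\mathbb E\langle w,Y\rangle^2\le9+\sum_t36t^2\,\mathbb P(|\langle w,Y\rangle|>3t)$, and the sum has $O(\log\Lambda)$ terms. ∎

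**Lemma C.2.** Suppose that $\mathbb EY$ belongs to a known subspace $\mathcal L\subseteq\mathbb R^\Omega$ of dimension $d$. There is a procedure that reads $2N$ independent copies of $Y$ at $O(d\log(2d))$ adaptively chosen coordinates and returns $\hat f\in\mathcal L$. With probability at least $1-\delta$,
$$\|\hat f-\mathbb EY\|_\infty=\tilde O\Big(\frac1{\sqrt N}+\frac{\sqrt d}{N}\Big).$$

*Proof.* Represent $\mathcal L$ by features $\phi(\omega)\in\mathbb R^d$. Initialize $J$ with $d$ points whose features have the largest absolute determinant. Change basis so that these features are the standard basis vectors. By Cramer's rule, $\|\phi(\omega)\|_\infty\le1$ for all $\omega$.

Using the first $N$ copies, define a positive definite matrix $A_J$ by
$$v^\top A_Jv=\min\Big\{\|w\|_2^2+\hat{\mathbb E}\langle w,Y\rangle^2:\ w\in\mathbb R^J,\ \sum_{j\in J}w_j\phi(j)=v\Big\}.\tag{10}$$
This requires only the coordinates in $J$. The minimizer is unique and linear in $v$. While some $\omega$ has $\phi(\omega)^\top A_J\phi(\omega)>4$, add $\omega$ to $J$.

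Adding $\omega$ can only decrease $A_J$ in the semidefinite order. It also makes $w=e_\omega$ feasible for $v=\phi(\omega)$, with objective at most $2$. Each addition therefore at least halves $\det A_J$.

Initially $A_J\preceq(1+d)I$. At all times $A_J\succeq I/(d|J|)$, because every feasible $w$ satisfies $\|v\|_2\le\sqrt{d|J|}\,\|w\|_2$. Hence
$$2^{|J|-d}\le\big(d(d+1)|J|\big)^d.$$
This bounds $|J|$ by a deterministic number $J_{\max}=O(d\log(2d))$.

At termination, let $w(\omega)$ be the minimizer in (10) for $v=\phi(\omega)$. It satisfies $\|w(\omega)\|_1\le\Lambda:=2\sqrt{J_{\max}}$ and $\hat{\mathbb E}\langle w(\omega),Y\rangle^2\le4$. Lemma C.1 is uniform in $w$, so it applies to these data-dependent weights. With probability at least $1-\delta/2$, it gives $\mathbb E\langle w(\omega),Y\rangle^2=\tilde O(1+d/N)$ for all $\omega$.

Let $\hat f(\omega)$ be the average of $\langle w(\omega),Y\rangle$ over the other $N$ copies. This is linear in $\phi(\omega)$, so $\hat f\in\mathcal L$. Conditionally on the first $N$ copies, it is unbiased because $\mathbb EY\in\mathcal L$. By Bernstein's inequality and a union bound over $\Omega$, with probability at least $1-\delta/2$ all errors are at most
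$$\tilde O\Big(\sqrt{\frac{1+d/N}{N}}+\frac\Lambda N\Big)=\tilde O\Big(\frac1{\sqrt N}+\frac{\sqrt d}{N}\Big).\qquad∎$$

### C.1 Proof of Theorem 4

**Part (a).** Let $K=\lceil H\log(2n)\rceil$ and $N=\lfloor n/(2K)\rfloor$. If $N=0$, the bound is trivial. Otherwise, split the observed outcomes into $K$ batches of size $2N$ and set $f_0=0$.

At iteration $t$, set $f_t=0$ if $\|f_{t-1}\|_\infty>2H$. Otherwise, apply Lemma C.2 to batch $t$, with failure probability $\delta/K$, $\Omega=\mathcal S\times\mathcal X\times\mathcal A$, and
$$Y(s,x,a)=\frac{R(s,x,a)+\gamma V_{f_{t-1}}\big(s',g(s,x,a,s')\big)}{2H}.$$
Reading one coordinate of one copy costs one virtual sample. Conditionally on earlier batches, the copies are i.i.d., lie in $[-1,1]^\Omega$, and have mean $\mathcal Tf_{t-1}/(2H)\in\mathcal F$. Set $f_t=2H\hat f$.

With probability at least $1-\delta$, Lemma B.3 applies with $\eta=\tilde O(H/\sqrt N+H\sqrt d/N)$. Substituting the value of $N$ proves the bound.

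**Part (b).** The proof of Theorem 1 and the two-point argument in Section A.2 already use i.i.d. stochastic states and a known initial state. Neither uses the restriction to observed triples. It remains to establish the term $H^2B/n$.

Modify its construction in two ways. First, replace outcome $2$ by outcomes $2_y$, one for each $y\in\mathcal Y$. Outcome $2_{y^*}$ has probability $p_2$ and acts as before. The others have probability zero and send all run states to $\mathrm{stop}(0)$. Second, take $\mathcal A=\pm\mathcal Y$ and keep a single start state. Under action $a$, it has the features, cost and successors of $\mathrm{run}(a)$. Actions have no effect elsewhere.

Completeness holds as before. The best initial action is $-\sigma y^*$, with cost $H/2-G$. Every action outside $\{\pm y^*\}$ costs at least $H/2-G/B$, and so loses at least $3G/4$.

With probability at least $7/8$, no real sample has $s'=2_{y^*}$. Conditionally on this event, the real data and the null run are independent of $y^*$. A null answer differs from the true one only if the request involves the outcome $2_{y^*}$, the states $\mathrm{run}(\pm y^*)$, or the initial actions $\pm y^*$. The null run makes such a request with probability at most $2M/W=1/8$. Its policy puts weight at least $1/2$ on $\{\pm y^*\}$ with probability at most $2/W\le1/8$.

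The learner therefore loses at least $3G/8$ at the start state with probability at least $5/8$. ∎
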